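# Asymptotic KKT Conditions in Banach Spaces and the Codimension of the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, a local minimizer of a smooth program satisfies the asymptotic KKT (AKKT) conditions no matter which constraints describe the feasible set. The known extensions to Banach spaces impose closedness or semicontinuity assumptions on these constraints. We ask for which feasible sets no such assumption is needed. For closed, convex sets in a space with separable dual, the answer is complete: minimizers are weak AKKT points for every description if and only if the set has finite codimension and nonempty relative interior. The same condition decides whether weak AKKT regularity is a constraint qualification for every description. Sufficiency follows from an existence theorem for AKKT sequences which needs neither convexity of the feasible set, nor reflexivity, nor any weak continuity, and which bounds the residuals sharply. For necessity, we describe any sufficiently thin closed set by one smooth inequality such that all feasible points are AKKT regular, but no nonzero linear objective has an AKKT point.

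## 1. Introduction

This paper is concerned with the program

$$
\operatorname*{minimize}_{x\in C}\ f(x)\quad\text{subject to}\quad G(x)\in K. \tag{P}
$$

Here, $f\colon X\to\mathbb R$ and $G\colon X\to Y$ are $C^1$ maps on real Banach spaces, and the sets $C\subset X$ and $K\subset Y$ are nonempty, closed, and convex. We call the triple $(C,G,K)$ a *description* of the feasible set $\mathcal F:=C\cap G^{-1}(K)$.

In finite-dimensional nonlinear programming, a poor description can destroy the KKT conditions at a local minimizer, but it cannot destroy the *asymptotic* KKT (AKKT) conditions [1]. This is why AKKT regularity, which turns AKKT points into KKT points, is a constraint qualification [2].

Börgens, Kanzow, Mehlitz, and Wachsmuth [6] carried these notions over to Banach spaces. They show that local minimizers are AKKT points if $X$ is reflexive, $f$ is weakly sequentially lower semicontinuous, and

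$$
\{x^k\}\subset C,\quad x^k\rightharpoonup x,\quad \operatorname{dist}(G(x^k),K)\to0\quad\Longrightarrow\quad G(x)\in K, \tag{1.1}
$$

see [6, Prop. 3.3]. Later results in Asplund spaces assume instead that $f$ is lower semicontinuous relative to the constraint mapping [11], or use related decoupling conditions [10]. All these hypotheses involve the description. Fuzzy multiplier rules [8, 13] avoid them, but only place the residual in a given weak\* neighborhood of zero. Without a norm bound, this does not produce a sequence. Vanderwerff and Zhu [17] showed that the norm versions of such rules can fail for lower semicontinuous data.

We therefore ask: *for which sets $\mathcal F$ are local minimizers AKKT points for every description?*

For convex sets in spaces with separable dual, and weak AKKT points, these are exactly the sets of finite codimension with nonempty relative interior. Every other closed, convex set, such as a pointwise box in $L^2$, has a description whose AKKT points are merely the feasible zeros of $f'$, although each feasible point is AKKT regular. In Hilbert spaces, this description is a single $C^\infty$ inequality. In particular, AKKT regularity alone is not a constraint qualification in $\ell^2$. Both halves of the characterization follow from theorems which also cover nonconvex sets.

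Finite codimensionality is familiar from Fritz John conditions, see [12] and its references. There, it is imposed on the linearized constraints in $Y$ and is automatic for $Y=\mathbb R$. Our condition concerns the set $\mathcal F\subset X$ and matters already for a single constraint.

Section 2 collects definitions and tools. Section 3 proves the existence theorem for AKKT sequences, and Section 4 constructs the descriptions which have none. The characterization is derived in Section 5, and Section 6 lists some remaining questions.

## 2. Preliminaries

We write $\to$, $\rightharpoonup$, and $\rightharpoonup^*$ for norm, weak, and weak\* convergence, $B_\rho(x)$ for closed balls, $d_S$ for the distance to $S$, and $S^\circ$ for the polar cone. If $S$ is closed and convex and $x\in S$, then $\mathcal R_S(x):=\{\alpha(c-x)\mid\alpha\ge0,\ c\in S\}$ and $\mathcal N_S(x):=\mathcal R_S(x)^\circ$. The contingent cone is denoted by $\mathcal T_S(x)$.

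Following [6], we set, for $x\in C$ and $r\ge0$,

$$
\mathcal M(x,r):=\{G'(x)^*\lambda+\mu\mid \lambda\in Y^*,\ \mu\in\mathcal N_C(x),\ \langle\lambda,y-G(x)\rangle\le r\ \ \forall y\in K\}.
$$

A point $\bar x\in\mathcal F$ is a *KKT point* if $-f'(\bar x)\in\mathcal M(\bar x,0)$. The next notions are from [6, Secs. 3 and 4].

**Definition 2.1.** Let $\bar x\in\mathcal F$. Consider sequences with $x^k\in C$, $0\le r^k\to0$, and $v^k\in\mathcal M(x^k,r^k)$, and their *residuals* $\varepsilon^k:=f'(x^k)+v^k$.

(a) The point $\bar x$ is an *s-AKKT point* if there are such sequences with $x^k\to\bar x$ and $\varepsilon^k\to0$.

(b) It is *s-AKKT regular* if $x^k\to\bar x$ and $v^k\to v$ always imply $v\in\mathcal M(\bar x,0)$.

(c) The prefix *sw* is used if the convergence of $\varepsilon^k$ in (a), or of $v^k$ in (b), is replaced by weak\* convergence. The prefix *w* is used if, in addition, $x^k\to\bar x$ is replaced by $x^k\rightharpoonup\bar x$.

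Thus s-AKKT points are sw-AKKT points, and these are w-AKKT points. The regularity notions are ordered the other way round. An sw-AKKT point which is sw-AKKT regular is a KKT point, and likewise for the prefix s.

The linearization cone is $\mathcal L_{\mathcal F}(\bar x)=\mathcal M(\bar x,0)^\circ$, and it always contains $\mathcal T_{\mathcal F}(\bar x)$. *Abadie's constraint qualification* (ACQ) means that these two cones coincide and that $\mathcal M(\bar x,0)$ is weak\* closed. Under ACQ, local minimizers are KKT points [6, Prop. 5.6].

The constraint violation $\varphi:=d_K\circ G$ is locally Lipschitz. Its directional derivative

$$
\varphi'(x;h)=\max\{\langle\lambda,G'(x)h\rangle\mid\lambda\in\partial d_K(G(x))\}
$$

is sublinear in $h$ and upper semicontinuous in $(x,h)$. Each $\lambda\in\partial d_K(G(x))$ satisfies $\langle\lambda,y-G(x)\rangle\le0$ for $y\in K$. Hence

$$
\alpha\,G'(x)^*\partial d_K(G(x))+\mathcal N_C(x)\subset\mathcal M(x,0)\qquad\forall x\in C,\ \alpha\ge0. \tag{2.1}
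$$

**Definition 2.2.** A nonempty, closed set $S\subset X$ is *thin* if $S+P$ has empty interior for every compact set $P\subset X$.

The closed, convex sets which are not thin are the compactly epi-Lipschitzian ones. They were characterized by Borwein, Lucet, and Mordukhovich [7].

**Lemma 2.3** ([7]). *A nonempty, closed, convex subset of a Banach space fails to be thin if and only if its affine hull is closed and of finite codimension and the set has nonempty interior relative to this hull.*

We also use three classical results.

- *Schauder's theorem:* a continuous self-map of a nonempty, compact, convex subset of $X$ has a fixed point.
- *Michael's theorem* [14]: a lower semicontinuous multifunction from a metric space into $X$ with nonempty, closed, convex values has a continuous selection.
- *The Bishop–Phelps theorem* [16]: on each nonempty, closed, convex set $S\ne X$, some nonzero continuous linear functional attains its minimum.

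## 3. Existence of AKKT Sequences

In this section, $X$ is any Banach space and the description is arbitrary. We measure the size of a set by the largest ball which fits into it after a compact perturbation.

**Definition 3.1.** The *essential inradius* $\operatorname{ir}(S)\in[0,\infty]$ of $S\subset X$ is the supremum of all $\rho>0$ for which there is a continuous map $\kappa\colon B_\rho(0)\to X$ with relatively compact range such that

$$
z+\kappa(z)\in S\qquad\forall z\in B_\rho(0).
$$

It is zero if there is no such $\rho$. For a local minimizer $\bar x$ of (P), we put

$$
\mathcal F(t,\delta):=\{x\in\mathcal F\cap B_\delta(\bar x)\mid f(x)\le f(\bar x)+t\},\qquad
\sigma(\bar x):=\sup_{\delta>0}\ \liminf_{t\searrow0}\frac{t}{\operatorname{ir}(\mathcal F(t,\delta))},
$$

where $t/0:=\infty$ and $t/\infty:=0$.

The number $\sigma(\bar x)$ depends on $f$ and $\mathcal F$, but not on the description. In finite dimensions, the choice $\kappa(z):=\bar x-z$ gives $\sigma(\bar x)=0$. We will show that $\sigma(\bar x)$ bounds the residuals of an AKKT sequence. First, we observe that large residuals yield descent directions.

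**Lemma 3.2.** *Let $W\subset X$ be a closed, bounded, convex, symmetric neighborhood of zero. Suppose that $x\in C$ satisfies*

$$
\sup_{h\in W}\langle f'(x)+v,h\rangle>1\qquad\forall v\in\mathcal M(x,0).
$$

*Then, for each $\eta>0$, there is $h\in W\cap\mathcal R_C(x)$ with $f'(x)h<-1$ and $\varphi'(x;h)<\eta$.*

*Proof.* Let $|\cdot|_W$ be the equivalent norm with unit ball $W$. Choose $N$ with $N\eta>\sup_{h\in W}|f'(x)h|$ and set

$$
p(h):=f'(x)h+N\max\{0,\varphi'(x;h)\}.
$$

Assume that the continuous, sublinear function $p+|\cdot|_W$ is nonnegative on $\mathcal R_C(x)$. Then zero minimizes it over this cone. The convex sum rule and (2.1) give $v\in\mathcal M(x,0)$ with $-(f'(x)+v)\in\partial|\cdot|_W(0)$, contrary to the hypothesis.

Hence there is $h\in\mathcal R_C(x)$ with $|h|_W=1$ and $p(h)<-1$. It satisfies $f'(x)h<-1$ and $N\varphi'(x;h)<-f'(x)h<N\eta$. ∎

Following these directions leads to almost feasible points with smaller objective value. Without (1.1), this is no contradiction, because such points need not have a feasible cluster point. We resolve this by choosing the starting point so that the trajectory ends in a compact set which is fixed in advance. The argument borrows the pseudo-gradient fields of Palais [15], and it combines a flow with an intersection property as in linking theory [4].

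**Proposition 3.3.** *Let $\bar x$ be a local minimizer of (P) with $\sigma(\bar x)<R<\infty$. Let $\delta>0$, and let $D\subset X$ be nonempty, compact, convex, and symmetric. Then there are $x\in C\cap B_\delta(\bar x)$ and $v\in\mathcal M(x,0)$ with*

$$
R^{-1}\|f'(x)+v\|+\max_{h\in D}\langle f'(x)+v,h\rangle\le1. \tag{3.1}
$$

*Proof.* After decreasing $\delta$, the point $\bar x$ minimizes $f$ on $\mathcal F\cap B_\delta(\bar x)$. Set $A:=C\cap B_\delta(\bar x)$ and $W:=B_{1/R}(0)+D$. Suppose that the assertion is false. The left-hand side of (3.1) equals $\sup_{h\in W}\langle f'(x)+v,h\rangle$, so Lemma 3.2 applies at every $x\in A$.

Fix $\sigma(\bar x)<R_0<R_1<R$ and put $\omega:=1/R_1+\max_{h\in D}\|h\|$. There are arbitrarily small $t>0$ with $\operatorname{ir}(\mathcal F(t,\delta/2))>t/R_0$. We choose one for which the numbers

$$
\rho:=t/R_0,\qquad T:=R_1\rho>t
$$

satisfy $T\omega\le\delta/2$. Let $\kappa\colon B_\rho(0)\to X$ be a map as in Definition 3.1 for the set $\mathcal F(t,\delta/2)$. Then

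$$
P:=\operatorname{cl}\operatorname{conv}\kappa(B_\rho(0))+TD
$$

is compact and convex. Now let $\eta>0$ be arbitrary.

*Step 1: A vector field.* For $x\in A$, write the direction from Lemma 3.2 as

$$
\alpha_x(c_x-x)=a_x+b_x,\qquad \alpha_x\ge0,\quad c_x\in C,\quad \|a_x\|\le1/R,\quad b_x\in D.
$$

By continuity of $f'$ and upper semicontinuity of $\varphi'$, all $y$ in some open neighborhood $U_x$ of $x$ satisfy

$$
f'(y)\,\alpha_x(c_x-y)<-1,\qquad \varphi'(y;\alpha_x(c_x-y))<\eta,\qquad \|a_x+\alpha_x(x-y)\|<1/R_1.
$$

The sets $U_x$ together with $X\setminus A$ form an open cover of $X$. Take a subordinate, locally finite, locally Lipschitz partition of unity, and let $\chi_x$ be the function belonging to $U_x$. Then $\sum_{x\in A}\chi_x\le1$ on $X$, with equality on $A$. Define

$$
a(y):=\sum_{x\in A}\chi_x(y)\big(a_x+\alpha_x(x-y)\big),\qquad b(y):=\sum_{x\in A}\chi_x(y)\,b_x,\qquad w:=a+b.
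$$

These maps are locally Lipschitz on $X$. Moreover, $\|a(y)\|\le1/R_1$ and, since $0\in D$, also $b(y)\in D$. Hence $\|w\|\le\omega$, and $w$ generates a continuous flow $\Phi_\tau\colon X\to X$ which is defined for all $\tau\in\mathbb R$. Sublinearity of $\varphi'(y;\cdot)$ gives

$$
f'(y)w(y)\le-1,\qquad\varphi'(y;w(y))\le\eta\qquad\forall y\in A. \tag{3.2}
$$

For every $y\in X$, we have $w(y)=\sum_x\chi_x(y)\alpha_x(c_x-y)$. For small $\tau>0$, the point $y+\tau w(y)$ is therefore a convex combination of $y$ and points of $C$, so that $d_C(y+\tau w(y))\le d_C(y)$. Thus the upper right Dini derivative of $d_C$ along each trajectory is nonpositive, and $\Phi_\tau(C)\subset C$ for $\tau\ge0$.

*Step 2: A trajectory which ends in $P$.* The maps

$$
z(x):=-\int_{-T}^0a(\Phi_\tau(x))\,\mathrm d\tau\in B_\rho(0),\qquad e(x):=\int_{-T}^0b(\Phi_\tau(x))\,\mathrm d\tau\in TD
$$

are continuous on $X$ by dominated convergence, and $\Phi_{-T}(x)=x+z(x)-e(x)$. Schauder's theorem provides $x_\eta\in P$ with

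$$
x_\eta=\kappa(z(x_\eta))+e(x_\eta).
$$

Consequently,

$$
y_\eta:=\Phi_{-T}(x_\eta)=z(x_\eta)+\kappa(z(x_\eta))\in\mathcal F(t,\delta/2).
$$

The trajectory from $y_\eta$ to $x_\eta$ stays in $C$ and has length at most $T\omega\le\delta/2$. Hence it stays in $A$, and (3.2) yields

$$
x_\eta\in P\cap A,\qquad \varphi(x_\eta)\le\eta T,\qquad f(x_\eta)\le f(\bar x)+t-T.
$$

*Step 3: Passage to the limit.* The compact set $P\cap A$ and the numbers $t<T$ do not depend on $\eta$. Any cluster point $\hat x$ of $x_\eta$ as $\eta\searrow0$ belongs to $\mathcal F\cap B_\delta(\bar x)$ and satisfies $f(\hat x)<f(\bar x)$. This is a contradiction. ∎

**Theorem 3.4.** *Let $\bar x$ be a local minimizer of (P).*

*(a) If $\sigma(\bar x)=0$, then $\bar x$ is an s-AKKT point.*

*(b) If $\sigma(\bar x)<\infty$ and $X$ is separable, then $\bar x$ is an sw-AKKT point, and the residuals can be chosen with $\limsup_{k\to\infty}\|\varepsilon^k\|\le\sigma(\bar x)$.*

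*In both cases, one can take $r^k=0$.*

*Proof.* Apply Proposition 3.3 with $R:=\sigma(\bar x)+1/k$ and $\delta:=1/k$. For (a), take $D:=\{0\}$.

For (b), let $\{y_j\}$ be dense in $X$ and take $D:=k\operatorname{conv}\{\pm y_1,\dots,\pm y_k\}$. Then $\|\varepsilon^k\|\le\sigma(\bar x)+1/k$ and $|\langle\varepsilon^k,y_j\rangle|\le1/k$ for $j\le k$. Hence $\varepsilon^k\rightharpoonup^*0$. ∎

The hypotheses can be checked on any convenient subset of $\mathcal F$.

**Lemma 3.5.** *Let $\bar x$ be a local minimizer of (P).*

*(a) If $\bar x\in S\subset\mathcal F$ for a closed, convex set $S$ which is not thin, then $\sigma(\bar x)<\infty$.*

*(b) Let $H$ be a $C^1$ map from a neighborhood of $\bar x$ to $\mathbb R^m$ such that $H(\bar x)=0$, $H'(\bar x)$ is surjective, and $H^{-1}(0)\subset\mathcal F$. Then $\sigma(\bar x)=0$.*

*Proof.* (a) There are $\rho>0$ and a compact, convex set $P$ with $B_{2\rho}(0)\subset S-P$. The multifunction $\Gamma(z):=\{p\in P\mid z+p\in S\}$ has a closed, convex graph and nonempty values on $B_{2\rho}(0)$.

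Let $z\in B_\rho(0)$, $p\in\Gamma(z)$, and $\theta:=\|z'-z\|/\rho\in(0,1]$. Then $z'=(1-\theta)z+\theta z''$ for some $z''\in B_{2\rho}(0)$. Convexity of the graph gives $\operatorname{dist}(p,\Gamma(z'))\le\theta\operatorname{diam}P$. Thus $\Gamma$ is lower semicontinuous on $B_\rho(0)$ and has a continuous selection $\kappa$ there.

Choose $\ell>0$ with $\|z+\kappa(z)-\bar x\|\le\ell$ on $B_\rho(0)$. For $\theta\in(0,1)$, the map $\kappa_\theta(z):=(1-\theta)\bar x+\theta\kappa(z/\theta)$ satisfies

$$
z+\kappa_\theta(z)\in S\cap B_{\theta\ell}(\bar x)\qquad\forall z\in B_{\theta\rho}(0).
$$

Let $L>0$ be a Lipschitz constant of $f$ near $\bar x$. For each $\delta>0$ and all small $\theta$, we obtain $\operatorname{ir}(\mathcal F(L\ell\theta,\delta))\ge\theta\rho$. Hence $\sigma(\bar x)\le L\ell/\rho$.

(b) Write $X=Z\oplus E$ with $Z:=\ker H'(\bar x)$ and $\dim E=m$, and let $\Pi$ be the projection onto $Z$ along $E$. The implicit function theorem gives a continuous $E$-valued map $\zeta$ with $\zeta(z)=o(\|z\|)$ and $\bar x+z+\zeta(z)\in\mathcal F$ for small $z\in Z$. By minimality, $f'(\bar x)$ vanishes on $Z$.

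For small $\rho$, the map $\kappa(z):=\bar x+\Pi z-z+\zeta(\Pi z)$ sends $B_\rho(0)$ into a bounded subset of $\bar x+E$. The points $z+\kappa(z)$ are feasible, lie within $O(\rho)$ of $\bar x$, and have objective value $f(\bar x)+o(\rho)$, uniformly in $z$. Hence, for all $\epsilon,\delta>0$, we have $\operatorname{ir}(\mathcal F(\epsilon\rho,\delta))\ge\rho$ once $\rho$ is small. This shows $\sigma(\bar x)=0$. ∎

The next example illustrates that Theorem 3.4 applies where minimizers of penalized problems do not approach $\bar x$.

**Example 3.6.** Let $X:=\mathbb R\times\ell^2$, let $Q$ be a compact, injective operator on $\ell^2$, and minimize $f(t,z):=t$ subject to

$$
G(t,z):=t^2\big((\|z\|^2-t^2)^2+\|Qz\|^2\big)=0.
$$

The feasible set is the hyperplane $\{t=0\}$, so Lemma 3.5(b) applies at the origin. For fixed $t<0$ and the unit vectors $e_k$, we have $G(t,te_k)\to0$, while $f(t,te_k)=t$ and $(t,te_k)\rightharpoonup(t,0)\notin\mathcal F$. Thus both (1.1) and the relative lower semicontinuity from [11] fail in every neighborhood of the origin. ◇

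## 4. Descriptions without AKKT Sequences

We now turn to thin sets, which need not be convex. The aim is a constraint whose derivative, after any bounded rescaling, vanishes in the weak\* limit at the feasible set. The idea of pushing an obstruction away through ever new dimensions goes back to Bessaga [5]. Azagra and Jiménez-Sevilla [3] used it to obtain bump functions whose derivatives generate a small cone.

**Theorem 4.1.** *Let $X^*$ be separable and let $\mathcal F\subset X$ be thin. Then there is a $C^1$ function $g\colon X\to[0,\infty)$ with $g^{-1}(0)=\mathcal F$ such that, for all $\{x^k\}\subset X$ and $\{\lambda^k\}\subset\mathbb R$,*

$$
x^k\rightharpoonup\bar x\in\mathcal F,\quad\sup_k\|\lambda^kg'(x^k)\|<\infty\quad\Longrightarrow\quad\lambda^kg'(x^k)\rightharpoonup^*0. \tag{4.1}
$$

*If $X$ is a Hilbert space, then $g$ can be chosen of class $C^\infty$.*

*Proof.* Since $X^*$ is separable, we may assume that the norm of $X$ is Fréchet differentiable away from zero [9, Ch. 8].

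Let $E\subset X$ be a finite-dimensional subspace, let $x\notin E$, and let $e\in E$ be nearest to $x$. The convex function $d_E$ is majorized by $\|\cdot-e\|$, with equality at $x$. It is therefore Fréchet differentiable at $x$, and its derivative has norm one and vanishes on $E$. Fréchet derivatives of continuous, convex functions are continuous [16]. Hence $d_E$ is $C^1$ on $X\setminus E$.

Fix a $C^\infty$ function $\beta\colon\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1]$, is positive on $(1,2)$, and vanishes on $[2,\infty)$.

*Step 1: A smooth substitute for the distance to $\mathcal F$.* Cover $X\setminus\mathcal F$ by the interiors of countably many closed balls $B_{\rho_j}(p_j)$ which are disjoint from $\mathcal F$. Set

$$
\psi(x):=\sum_{j=1}^\infty\alpha_j\,\beta\big(2\|x-p_j\|^2/\rho_j^2\big).
$$

Here, $\alpha_j>0$ is so small that the $j$-th term and its derivative are bounded by $2^{-j}$. In the Hilbert case, we require this for the first $j$ derivatives. Then $\psi^{-1}(0)=\mathcal F$, and $\psi$ is $C^1$ with bounded derivative. In the Hilbert case, it is $C^\infty$ and each derivative is bounded.

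Closed balls are weakly closed, so a sequence $x^k\rightharpoonup\bar x\in\mathcal F$ eventually stays outside each $B_{\rho_j}(p_j)$. It follows that

$$
x^k\rightharpoonup\bar x\in\mathcal F\quad\Longrightarrow\quad\psi(x^k)\to0,\quad\|\psi'(x^k)\|\to0. \tag{4.2}
$$

*Step 2: Tubes which avoid $\mathcal F$.* Let $\{y_m\}$ be dense in $X$. Starting from $E_1:=\{0\}$ and $\delta_1:=1$, we construct finite-dimensional subspaces $E_m$ and numbers $\delta_m>0$ by induction.

Since $\mathcal F$ is thin, $\mathcal F+E_m$ is a countable union of closed sets with empty interior. By Baire's theorem, there is $c_m\notin\mathcal F+E_m$ with $\|c_m\|\le\delta_m$. In particular, $c_m+E_m$ does not meet $\mathcal F$. Define

$$
h_m(x):=d_{E_m}\big(x-\beta(\psi(x)/\delta_m)\,c_m\big),\qquad U_m:=\{x\in X\mid h_m(x)\le2\psi(x)\}.
$$

We claim that

$$
\psi\text{ is bounded away from zero on each bounded subset of }U_m. \tag{4.3}
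$$

Otherwise, there is a bounded sequence $\{x^k\}\subset U_m$ with $\psi(x^k)\to0$. For large $k$, we have $\operatorname{dist}(x^k,c_m+E_m)=h_m(x^k)\to0$. A subsequence then converges to a point of $c_m+E_m$ at which $\psi$ vanishes, which is impossible.

By (4.3), the closed set $U_m$ is disjoint from $\mathcal F$, and we can choose $\delta_{m+1}\in(0,\delta_m/2]$ such that $\psi\ge2\delta_{m+1}$ on $U_m\cap B_m(0)$. Setting $E_{m+1}:=\operatorname{span}(E_m\cup\{c_m,y_m\})$ completes the induction.

If $n>m$ and $x\in U_m\cap B_m(0)$, then $\beta(\psi(x)/\delta_n)=0$ and $\mathbb Rc_m+E_m\subset E_n$. Therefore,

$$
h_n(x)=d_{E_n}(x)\le h_m(x)\qquad\forall x\in U_m\cap B_m(0),\ n>m. \tag{4.4}
$$

*Step 3: Definition of $g$.* Put $\theta_m:=2-1/m$. Let $\chi_m\colon\mathbb R\to[0,1]$ be a $C^\infty$ function which equals $1$ on $(-\infty,\theta_m]$ and $0$ on $[\theta_{m+1},\infty)$. Set $g_m:=\chi_m(h_m/\psi)$ on $X\setminus\mathcal F$ and $g_m:=0$ on $\mathcal F$.

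The function $g_m$ vanishes on the open set $X\setminus U_m\supset\mathcal F$ and equals $1$ near each zero of $h_m$. Hence it is $C^1$, and $C^\infty$ in the Hilbert case. If $g_m'(x)\ne0$, then $x\in U_m$ and

$$
\theta_m<\frac{h_m(x)}{\psi(x)}<\theta_{m+1},\qquad
g_m'(x)=\frac{\chi_m'(h_m(x)/\psi(x))}{\psi(x)}\,\big(u-\gamma\,\psi'(x)\big). \tag{4.5}
$$

Here, $u$ is the derivative of $d_{E_m}$ at $x-\beta(\psi(x)/\delta_m)c_m$, and

$$
\gamma=\beta'(\psi(x)/\delta_m)\,\frac{\langle u,c_m\rangle}{\delta_m}+\frac{h_m(x)}{\psi(x)}.
$$

In particular,

$$
\|u\|=1,\qquad u|_{E_m}=0,\qquad|\gamma|\le\sup|\beta'|+2. \tag{4.6}
$$

At points of $B_m(0)$ where $g_m$ is not locally constant, we have $h_m\ge\psi\ge2\delta_{m+1}$. Thus $g_m'$ is bounded on $B_m(0)$. In the Hilbert case, $d_{E_m}^2$ is a quadratic form, so each higher derivative of $g_m$ is bounded there as well.

Choose $b_m>0$ such that $b_mg_m$ and its derivative (in the Hilbert case, its first $m$ derivatives) are bounded by $2^{-m}$ on $B_m(0)$. Then

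$$
g:=\sum_{m=1}^\infty b_mg_m
$$

has the asserted smoothness and can be differentiated termwise. It vanishes on $\mathcal F$. If $x\notin\mathcal F$, then $h_m(x)=d_{E_m}(x)$ for large $m$, and this tends to zero. Hence $g_m(x)=1$ eventually, and $g(x)>0$.

*Step 4: Verification of (4.1).* Indices with $g'(x^k)=0$ can be discarded. For the remaining ones, let $m_k$ be the least $m$ with $g_m'(x^k)\ne0$. The sequence $\{x^k\}$ is bounded, so by (4.2) and (4.3), each $U_m$ contains $x^k$ for only finitely many $k$. Hence $m_k\to\infty$, and $x^k\in U_{m_k}\cap B_{m_k}(0)$ for large $k$.

For such $k$ and every $n>m_k$, (4.4) and (4.5) give

$$
\frac{h_n(x^k)}{\psi(x^k)}\le\frac{h_{m_k}(x^k)}{\psi(x^k)}<\theta_{m_k+1}\le\theta_n,
$$

so that $g_n'(x^k)=0$. Thus only the term with index $m_k$ contributes to $g'(x^k)$, and

$$
\lambda^kg'(x^k)=t^k\big(u^k-\gamma^k\psi'(x^k)\big)
$$

with $t^k\in\mathbb R$ and $u^k,\gamma^k$ as in (4.6) for $m=m_k$.

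By (4.2), we have $\|\gamma^k\psi'(x^k)\|\to0$. Since $\|u^k\|=1$, the sequence $\{t^k\}$ is bounded. Finally, $u^k\rightharpoonup^*0$, because $u^k$ vanishes on $E_{m_k}$ and the spaces $E_m$ increase to a dense subspace. This proves (4.1). ∎

**Corollary 4.2.** *In the setting of Theorem 4.1, describe $\mathcal F$ by $C:=X$, $G:=g$, and either $K:=(-\infty,0]$ or $K:=\{0\}$. Then the following hold at every $\bar x\in\mathcal F$.*

*(a) The point $\bar x$ is w-AKKT regular, and $\mathcal M(\bar x,0)=\{0\}$.*

*(b) It is an sw-AKKT point if and only if $f'(\bar x)=0$. The same is true for w-AKKT points if $f'$ is weak-to-weak\* sequentially continuous.*

*Proof.* We have $\mathcal M(x,r)\subset\mathbb Rg'(x)$, and $g'(\bar x)=0$ since $\bar x$ minimizes $g$. Weak\* convergent sequences are bounded. By (4.1), the conditions $x^k\rightharpoonup\bar x$ and $\mathcal M(x^k,r^k)\ni v^k\rightharpoonup^*v$ therefore force $v=0$. This gives (a) and, with $v=-f'(\bar x)$, necessity in (b). Sufficiency follows by taking constant sequences. ∎

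**Example 4.3.** Let $\Omega\subset\mathbb R^d$ be nonempty, bounded, and open. For $u_a\le u_b$ in $L^2(\Omega)$, consider the box

$$
\mathcal F:=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}.
$$

Let $e_k$ be the $L^2$-normalized indicator functions of sets whose positive measures tend to zero. For compact $P$, we have $(e_k,u)\to0$ uniformly in $u\in\mathcal F+P$. Hence $\mathcal F+P$ contains no ball, and $\mathcal F$ is thin.

Now minimize $\frac12\|u-u_d\|^2$ with $u_d\notin\mathcal F$, subject to the $C^\infty$ constraint $g(u)\le0$ from Theorem 4.1. The unique solution is w-AKKT regular, yet the problem has no w-AKKT point at all. A method which generates w-AKKT sequences therefore has no feasible weak accumulation point on this problem, whatever its starting point and parameters. By [6, Thm. 7.5], this includes the safeguarded augmented Lagrangian method with the subproblem accuracy assumed there. ◇

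## 5. Characterization of the Feasible Sets

We now combine the two preceding sections, first for convex sets and then for manifolds.

### 5.1. Convex Sets

**Theorem 5.1.** *Let $X^*$ be separable, and let $\mathcal F\subset X$ be nonempty, closed, and convex. Then the following are equivalent.*

*(a) The affine hull of $\mathcal F$ is closed and of finite codimension, and $\mathcal F$ has nonempty interior relative to it.*

*(b) For every description of $\mathcal F$ and every $C^1$ objective, each local minimizer is an sw-AKKT point.*

*(c) For every description of $\mathcal F$ and every objective $f\in X^*$, each minimizer is a w-AKKT point.*

*(d) For every description of $\mathcal F$, ACQ holds at each sw-AKKT regular point.*

*(e) For every description of $\mathcal F$ and every objective $f\in X^*$, each w-AKKT regular minimizer is a KKT point.*

*Proof.* Lemma 2.3, Lemma 3.5(a), and Theorem 3.4(b) show that (a) implies (b). Clearly, (b) implies (c), and (d) implies (e).

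Assume (b), and let $\bar x$ be sw-AKKT regular. If $v\in\mathcal N_{\mathcal F}(\bar x)$, then $\bar x$ minimizes $f:=-v$, and so $v\in\mathcal M(\bar x,0)$. Conversely,

$$
\mathcal M(\bar x,0)\subset\mathcal L_{\mathcal F}(\bar x)^\circ\subset\mathcal T_{\mathcal F}(\bar x)^\circ=\mathcal N_{\mathcal F}(\bar x).
$$

Thus $\mathcal M(\bar x,0)=\mathcal N_{\mathcal F}(\bar x)$ is weak\* closed, and taking polars gives $\mathcal L_{\mathcal F}(\bar x)=\mathcal T_{\mathcal F}(\bar x)$. This proves (d).

Finally, suppose that (a) fails. Then $\mathcal F$ is thin by Lemma 2.3, and in particular $\mathcal F\ne X$. By the Bishop–Phelps theorem, some $f\in X^*\setminus\{0\}$ has a minimizer $\bar x$ on $\mathcal F$. For the description from Corollary 4.2, this point is w-AKKT regular, but neither a w-AKKT point nor a KKT point. Hence (c) and (e) both fail. ∎

The proof shows that (a) implies the other four statements in every separable Banach space, for instance in $L^1(0,1)$ or $C[0,1]$.

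The next example shows that sw cannot be replaced by s in (b), even if $\mathcal F$ has interior points. It also shows that the bound in Theorem 3.4(b) is attained.

**Example 5.2.** Let $X:=\mathbb R\times\ell^2$ carry its Hilbert norm. We minimize $f(t,z):=t$ over the second-order cone $\mathcal F:=\{(t,z)\mid\|z\|\le t\}$, so that $\bar x=0$. The map $\kappa(t,z):=(\rho-t,0)$ shows $\operatorname{ir}(\mathcal F(\rho,\delta))\ge\rho$ for small $\rho$. Hence $\sigma(0)\le1$.

Let $g_0$ be the function from Theorem 4.1 for the thin set $\{0\}\subset X$. With $t_\pm:=\max\{\pm t,0\}$, define

$$
p(t,z):=\|z\|^2+t_-^4-t_+^2,\qquad g(t,z):=g_0\big(t_-^9,\ p(t,z)_+^2\,z\big).
$$

Then $g$ is $C^1$, nonnegative, and zero exactly on $\mathcal F$. Denote by $(\alpha,u)$ the gradient of $g_0$ at $(t_-^9,p_+^2z)$. By (4.1), the first component of the normalized gradient of $g_0$ tends to zero at the origin. Thus $|\alpha|\le\|u\|/18$ for $(t,z)$ near zero. The chain rule gives

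$$
\partial_tg=-9t_-^8\alpha-4p_+(2t_-^3+t_+)\langle u,z\rangle,\qquad
\nabla_zg=p_+^2u+4p_+\langle u,z\rangle z.
$$

The two summands of $\nabla_zg$ have a nonnegative inner product, so $\|\nabla_zg\|$ dominates the norm of each of them. We claim that $|\partial_tg|\le\|\nabla_zg\|$ near zero.

- If $p\le0$, then $t\ge0$ and both sides vanish.
- If $p>0$ and $t\ge0$, then $t<\|z\|$, and $|\partial_tg|\le4p\,|\langle u,z\rangle|\,\|z\|\le\|\nabla_zg\|$.
- If $-1/8\le t<0$, then $t^8\le p^2$ and $2t^2\|z\|\le p$. Hence $|\partial_tg|\le(\frac12+4|t|)\,p^2\|u\|\le\|\nabla_zg\|$.

For the description $g\le0$, the residuals have the form

$$
\varepsilon^k=\big(1+\lambda^k\partial_tg(x^k),\ \lambda^k\nabla_zg(x^k)\big).
$$

If $x^k\to0$ and $\varepsilon^k\rightharpoonup0$, then $\lambda^k\partial_tg(x^k)\to-1$, and the claim yields $\liminf_k\|\varepsilon^k\|\ge1$. So the vertex is not an s-AKKT point. By Theorem 3.4(b), the least possible value of $\limsup_k\|\varepsilon^k\|$ along such sequences is exactly $\sigma(0)=1$. ◇

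### 5.2. Manifolds

For smooth feasible sets, the codimension also decides the strong AKKT conditions.

**Theorem 5.3.** *Let $\mathcal F$ be a nonempty, closed, embedded $C^1$ submanifold of constant codimension in a separable Hilbert space. Every local minimizer is an s-AKKT point, for every description and every $C^1$ objective, if and only if the codimension is finite.*

*Proof.* For finite codimension, apply Lemma 3.5(b) and Theorem 3.4(a).

Suppose that the codimension is infinite. Then $\mathcal F$ is covered by countably many closed sets of the form

$$
S=\{x_0+z+\zeta(z)\mid z\in Z,\ \|z\|\le\rho\},
$$

where $Z$ is a closed subspace, $\dim Z^\perp=\infty$, and $\zeta$ is continuous with values in $Z^\perp$. For compact $P$, the closed set $S+P$ meets each translate of $Z^\perp$ in a compact set. It therefore has empty interior, and $\mathcal F$ is thin by Baire's theorem.

Fix $\bar x\in\mathcal F$. A normal coordinate of a submanifold chart, multiplied by a cutoff function, gives a $C^1$ objective which vanishes on $\mathcal F$ near $\bar x$ and satisfies $f'(\bar x)\ne0$. Then $\bar x$ is a local minimizer, but it is not an s-AKKT point for the description from Corollary 4.2. ∎

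## 6. Final Remarks

There are two independent reasons for a minimizer to be an AKKT point. One is a property of the description, such as (1.1) in a reflexive space. The other is the size of the feasible set, as measured by $\sigma(\bar x)$. For convex sets and for manifolds, we have determined exactly when the second reason suffices. Pointwise boxes in $L^2$ are thin, and so are graphs of continuous control-to-state maps with an infinite-dimensional state space, by the slice argument in the proof of Theorem 5.3. For such problems, some assumption on the description cannot be avoided.

Two questions remain open. For general closed sets, there is a gap between failing to be thin and having $\sigma(\bar x)<\infty$, since the selection and scaling arguments of Lemma 3.5(a) use convexity. For convex sets, Example 5.2 shows that the strong AKKT conditions depend on more than the codimension, and we do not know an exact geometric criterion for them.
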